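# Smooth duality for free time differential games

Claude

*Autonomous unpublished manuscript*

**Summary.** The minimum cost of a free time control problem is the upper envelope of the smooth subsolutions of its Hamilton-Jacobi equation. This fails for two-player games, and we find what replaces it. Consider a game in $\mathbb R^n$ with upper semicontinuous convex-valued dynamics of linear growth, a compact target, a nonnegative lower semicontinuous terminal cost, and a closed state constraint for the pursuer. Its lower value is the upper envelope of the subsolutions that are maxima of $n$ smooth functions, and in general $n$ cannot be lowered. If speeds are at most $M$ and the Hamiltonian is at most $-m\|p\|$, then $N$ functions give the value with relative error at most $9M/(m\sqrt N)$, in every dimension. This order is optimal. For each $N$, the envelope is exactly what the evader can guarantee against small errors with $N$ states of memory.

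**Key words:** free time problems, differential games, duality, nonconvex Hamilton-Jacobi equations, finite memory strategies, proximal analysis

## 1 Introduction

Nour [12] studies the free time problem

$$(P)\ \begin{cases}\text{Minimize } T+\ell(x(T)),\quad T\ge 0,\\ \dot x(t)\in F(x(t))\ \text{ a.e.},\quad x(0)=x_0,\\ x(t)\in A\ \ \forall t\in[0,T],\quad x(T)\in C.\end{cases}$$

He proves that $\min(P)$ is the supremum of $\varphi(x_0)$ over the $C^1$ functions satisfying $\varphi\le\ell$ on $C$ and $1+\langle\nabla\varphi(x),v\rangle\ge0$ for $x\in A$, $v\in F(x)$; see also [3]. This smooth duality carries a theorem of Vinter [17] over to an unbounded horizon. Both results depend on the fact that the admissible gradients at a point form a convex set.

This convexity is lost when a second player acts on the system. We show that duality survives if one function is replaced by the maximum of several, and we determine how many are needed. The game is

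$$(G)\ \begin{cases}\text{Cost } T+\ell(x(T)),\quad T\ge0,\\ \dot x(t)\in F(x(t),u(t))\ \text{ a.e.},\quad x(0)=x_0,\\ x(t)\in A\ \ \forall t\in[0,T],\quad x(T)\in C.\end{cases}$$

We define its lower value by discretizing time, in the manner of [4, 8]. The *evader* chooses a step $\tau>0$ and a rule which, at each time $k\tau$, selects from the past trajectory an action $u\in U$ to be held until $(k+1)\tau$. The *pursuer* then chooses a time $T$ and a compatible trajectory that satisfy the constraints. The number $\operatorname{val}(G)$ is the supremum over the evader's choices of the infimum of the cost, with $\inf\emptyset=+\infty$. When $U$ is a single point, it is $\min(P)$.

Our hypotheses are those of [12], imposed for each action. The set $U$ is nonempty and otherwise arbitrary. Each $F(\cdot,u)$ has closed graph and nonempty compact convex values, and for some $c$ independent of $u$,

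$$v\in F(x,u)\Longrightarrow\|v\|\le c(1+\|x\|).$$

The set $A\subset\mathbb R^n$ is closed, $C$ is compact, and $\ell$ is lower semicontinuous and bounded below. We normalize the data so that $x_0\in A$, $C\subset A$, $\ell\ge0$, and $\ell=+\infty$ outside $C$. The Hamiltonian is

$$H(x,p):=\sup_{u\in U}\ \min_{v\in F(x,u)}\langle p,v\rangle .$$

Given a family $(\varphi_1,\dots,\varphi_N)$ of $C^\infty$ functions on $\mathbb R^n$, write $\varphi:=\max_q\varphi_q$, and call $q$ *active* at $x$ if $\varphi_q(x)=\varphi(x)$. Let $\Phi_N$ be the set of families such that

- $1+H(x,\nabla\varphi_q(x))\ge0$ whenever $x\in A$ and $q$ is active at $x$,
- $\varphi\le\ell$ on $C$.

Put $D_N:=\sup_{\Phi_N}\varphi(x_0)$, so that $D_1\le D_2\le\cdots$. Our main results are the following.

**Theorem 1.** *For every $N\ge n$,*
$$\operatorname{val}(G)=D_N .$$
*If $H(x,\cdot)$ is concave for all $x\in A$, this holds for every $N\ge1$.*

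**Theorem 2.** *Suppose that there are $m,M>0$ such that, for all $x\in A$,*
$$H(x,p)\le-m\|p\|\ \ \forall p,\qquad \|v\|\le M\ \ \forall u\in U,\ \forall v\in F(x,u).\tag{1}$$
*Put $\kappa:=M/m$. Then, for every $N$ and in every dimension,*
$$D_N\le\operatorname{val}(G)\le\Big(1+\frac{9\kappa}{\sqrt N}\Big)D_N .$$

Theorem 3 below identifies $D_N$ with the cost that the evader can guarantee, in spite of small errors, with $N$ states of memory. This gives the following consequence.

**Corollary 1.** *With $n$ states of memory, the evader can guarantee any $\lambda<\operatorname{val}(G)$ against all sufficiently small errors, in the sense of Section 4. Under (1), $\lceil81\kappa^2/\varepsilon^2\rceil$ states suffice for any $\lambda<\operatorname{val}(G)/(1+\varepsilon)$.*

We give no estimate of the size of the tolerated errors, which may depend on the dimension.

Both theorems are sharp (Theorem 4 and Corollary 2). We also obtain a converse to Nour's theorem: if $H$ is continuous and negative for $p\ne0$, then one function suffices for all data only when $H$ is concave in $p$. Theorems 1 and 2 are Hamilton-Jacobi counterparts of two facts about convex hulls. The first is Fenchel's theorem that $n$ points suffice for a connected subset of $\mathbb R^n$ [5]. The second is Maurey's lemma that $N$ points suffice up to an error of order $N^{-1/2}$ [14].

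The closest earlier work concerns feedback. Krasovskii and Subbotin [8] protect strategies from measurement errors by a guide, whose memory is a point of $\mathbb R^n$. Ledyaev and Sontag [10] prove that robust stabilization without memory is equivalent to the existence of a smooth control-Lyapunov function. This is the analogue of the case $N=1$ of Theorem 3. For minimal time control, Ancona and Bressan [1] use minima of finitely many quadratic functions, whose number depends on the accuracy, and Prieur and Trélat [15] use hysteresis with countably many components. Families that satisfy a differential inequality where they are extremal are the synergistic Lyapunov functions of [11], from which we take the switching rule. To our knowledge, neither the exact count for games nor a bound independent of the dimension has appeared before.

Sections 2 and 3 prove Theorems 1 and 2. Section 4 treats finite memory, and Section 5 sharpness.

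## 2 Proof of Theorem 1

The inequality $D_N\le\operatorname{val}(G)$ is part of Theorem 3, whose proof uses only Lemma 1 and the remarks before it. Here and in Section 3 we bound $D_N$ from below.

Put $K(x):=\{p:1+H(x,p)>0\}$. The graph of $K$ is open because $H$ is lower semicontinuous. By homogeneity, $K(x)$ contains $0$ and is star-shaped about it.

Call a family *strict* if $\varphi<\ell$ on $C$ and its active gradients lie in $K(x)$ for all $x\in A$. A family in $\Phi_N$ becomes strict when $\varphi_q$ is replaced by $(1-\varepsilon)\varphi_q-\varepsilon$. Let $\chi$ be smooth and strictly increasing, with $\chi'\le1$ and $\chi(s)\le s$. Then composition with $\chi$ preserves $\Phi_N$, strictness and the active indices.

**Lemma 1.** *For large $R$, let $D_N^R$ be the dual value with $A\cap\bar B(0;R)$ in place of $A$. Then $D_N\ge\inf_RD_N^R$.*

*Proof.* Let $\lambda<\inf_RD_N^R$. Take $g(x)=\alpha\log(1+\|x\|^2)-\alpha'$. Choose $\alpha>0$ so that $|\langle\nabla g(x),v\rangle|\le1$ for all $u$ and all $v\in F(x,u)$, and then $\alpha'$ so that $g\le-1$ on $C$. Fix $R$ with $g\ge\lambda+2$ outside $B(0;R)$, and a family admissible for $A\cap\bar B(0;R)$ with $\varphi(x_0)\ge\lambda$. After composition with a suitable $\chi$, we also have $\varphi<\lambda+1$.

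Let $\mu$ be smooth and convex, with $\mu(s)=0$ for $s\le-1$, $\mu'(s)>0$ for $s>-1$, and $\mu(s)=s$ for $s\ge1$. The functions $\tilde\varphi_q:=g+\mu(\varphi_q-g)$ satisfy $\tilde\varphi_q\ge\varphi_q$, and $\tilde\varphi_q\le\ell$ on $C$.

Let $q$ be active for the new family at $x\in A$. If $\varphi_q(x)-g(x)\le-1$, then $\nabla\tilde\varphi_q(x)=\nabla g(x)$. Otherwise $\|x\|<R$, the index $q$ is active for the old family, and $\nabla\tilde\varphi_q(x)$ is a convex combination of $\nabla\varphi_q(x)$ and $\nabla g(x)$. Since the bound on $\nabla g$ holds for every action, $1+H(x,\nabla\tilde\varphi_q(x))\ge0$ in both cases. □

Shrinking $A$ does not decrease $\operatorname{val}(G)$. In this section and the next we therefore assume that $A$ is compact.

Let $W(x)$ be the supremum of $\varphi(x)$ over strict families of all finite sizes. This function is lower semicontinuous. Negative constants show that $W\ge0$, and adding to them bumps supported outside $A$ shows that $W=+\infty$ there. The next lemma is Perron's argument, as in [6]. We write $\partial_P$ for the proximal subdifferential.

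**Lemma 2.** *If $W(\bar x)<\ell(\bar x)$ and $\zeta\in\partial_PW(\bar x)$, then $1+H(\bar x,\zeta)\le0$.*

*Proof.* Suppose that $\zeta\in K(\bar x)$, and put
$$\pi(x)=W(\bar x)+\langle\zeta,x-\bar x\rangle-\sigma\|x-\bar x\|^2.$$
Choose $\sigma$ large and then $r$ small. On $\bar B(\bar x;2r)$ we have $\pi<\ell$ and $\nabla\pi(x)\in K(x)$, and also $\pi<W$ except at $\bar x$.

A union of two strict families is strict. By compactness, there are a strict family and $\delta>0$ with $\varphi>\pi+\delta$ on the shell $r\le\|x-\bar x\|\le2r$, and with $\pi+\delta<\ell$ on the ball. Interpolate across the shell between $\pi+\delta$ and $\varphi_1-1$. The resulting smooth function equals $\pi+\delta$ on $B(\bar x;r)$ and is less than $\varphi$ elsewhere. Adjoining it gives a strict family that exceeds $W$ at $\bar x$, a contradiction. □

**Lemma 3.** $\operatorname{val}(G)\le W(x_0)$.

*Proof.* We use the weak decrease theorem [2, Theorem 4.6.1]. Let $f$ be lower semicontinuous, let $\Omega$ be open, and let $\hat F$ satisfy the hypotheses placed on $F(\cdot,u)$. Suppose that $\min_{v\in\hat F(z)}\langle\zeta,v\rangle\le0$ for all $z\in\Omega$ and $\zeta\in\partial_Pf(z)$. Then from each $z_0\in\Omega$ there is a trajectory along which $f\le f(z_0)$ for as long as it remains in $\Omega$.

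Assume $W(x_0)<+\infty$, fix $\varepsilon>0$, and take
$$f(x,s)=\min\{W(x)-s,\varepsilon\},\qquad\Omega=\{(x,s):s+\varepsilon<\ell(x)\},\qquad\hat F=F(\cdot,u)\times\{-1\}.$$
Where $f=\varepsilon$, the only possible proximal subgradient is $0$. At the other points of $\Omega$ we have $W(x)<\ell(x)$, and every proximal subgradient has the form $(\zeta,-1)$ with $\zeta\in\partial_PW(x)$. By Lemma 2, the theorem applies for every $u$.

Start at $(x_0,W(x_0))$ and apply it on each interval where the evader's action is constant. The pursuer keeps $W(x(t))\le W(x_0)-t$, and so stays in $A$, until the first time $T$ at which $(x(T),W(x_0)-T)\notin\Omega$. This time is finite because $W\ge0$. At that time, $x(T)\in C$ and $T+\ell(x(T))\le W(x_0)+\varepsilon$. □

It remains to reduce the size of a family. We group sets of indices by their cardinality, as one colors a barycentric subdivision in dimension theory (compare [13]). Since $K(x)$ is not convex, this must be done without averaging gradients.

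**Lemma 4.** *Let $(a_1,\dots,a_J)$ be strict, with maximum $a$. Suppose that, at each $x\in A$ with more than $N$ active indices, the convex hull of the active gradients lies in $K(x)$. Then there is a strict family of $N$ functions with $\varphi\ge a$.*

*Proof.* We may assume $J>N$. By compactness and the openness of $K$, there is $\varepsilon_0>0$ with the following property. For $x\in A$, put $I(x)=\{i:a_i(x)\ge a(x)-\varepsilon_0\}$. Then $K(x)$ contains every point within $\varepsilon_0$ of a gradient $\nabla a_i(x)$ with $i\in I(x)$. If $|I(x)|>N$, it contains every point within $\varepsilon_0$ of the convex hull of these gradients.

Let $\Lambda$ bound all $\|\nabla a_i\|$ on $A$. Choose $\varepsilon\in(0,1)$ with $4N\Lambda\varepsilon<\varepsilon_0/2$. Choose $\delta_N>0$ with $2\delta_N/\varepsilon\le\varepsilon_0$ and $a+2\delta_N<\ell$ on $C$, and put $\delta_k=\varepsilon\delta_{k+1}/(10N)$ for $k<N$. For a set $S$ of $k$ indices, $1\le k\le N$, with least element $i_S$, define
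$$w_S:=a_{i_S}+\delta_k-\frac{\varepsilon^2}{\delta_k}\sum_{i\in S}(a_i-a_{i_S})^2 .$$
Call $S$ *visible* at $x\in A$ if $w_S(x)\ge a(x)$. In that case $a-a_{i_S}\le\delta_k$ and $|a_i-a_{i_S}|\le\delta_k/\varepsilon$ at $x$, for all $i\in S$. Hence, at $x$,
$$a_i\ge a-2\delta_k/\varepsilon\quad(i\in S),\qquad\|\nabla w_S-\nabla a_{i_S}\|\le4N\Lambda\varepsilon<\varepsilon_0/2.\tag{2}$$

Define
$$\varphi_k:=\frac1\beta\log\sum_{|S|=k}e^{\beta w_S},\qquad k=1,\dots,N.$$
For large $\beta$ we have $0\le\varphi_k-\max_{|S|=k}w_S<\delta_1$. Thus $\varphi_1\ge a+\delta_1$ and $\varphi_k<a+2\delta_k$. In particular $\varphi\ge a$, and $\varphi<\ell$ on $C$.

Let $k$ be active at $x\in A$. Then $\varphi_k(x)\ge a(x)+\delta_1$, so some set of size $k$ is visible. The gradient $\nabla\varphi_k(x)$ is a convex combination of the $\nabla w_S(x)$, in which each invisible set has weight at most $e^{-\beta\delta_1}$. For $\beta$ large, uniformly in $x$, it therefore lies within $\varepsilon_0/2$ of the convex hull of the gradients of the visible sets of size $k$. If there is only one such set, (2) gives $\nabla\varphi_k(x)\in K(x)$.

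Suppose that there are two. Their union contains a set $S'$ of $k+1$ indices that satisfy the first inequality of (2). If $k<N$, then at $x$
$$\varphi_{k+1}\ge w_{S'}\ge a-\frac{2\delta_k}{\varepsilon}+\delta_{k+1}-\frac{4k\delta_k^2}{\delta_{k+1}}\ge a+\frac{\delta_{k+1}}2>\varphi_k ,$$
which is impossible. So $k=N$ and $|I(x)|>N$, and (2) again gives $\nabla\varphi_k(x)\in K(x)$. □

If $H(x,\cdot)$ is concave, then $K(x)$ is convex, and Lemmas 3 and 4 give $D_1\ge\operatorname{val}(G)$.

In general, take a strict family $(a_i)$. It remains strict when small constants are added to its members. By Sard's theorem, we can choose these constants so that $0$ is a regular value of
$$(a_{i_1}-a_{i_0},\dots,a_{i_n}-a_{i_0}):\mathbb R^n\to\mathbb R^n$$
for all distinct $i_0,\dots,i_n$. Then only finitely many points of $A$ have more than $n$ active indices.

Compose the family with a function $\chi$ as above, uniformly close to the identity, whose derivative vanishes at the values taken by $a$ at those points. All active gradients there become $0$, so Lemma 4 applies with $N=n$. Hence $D_n\ge W(x_0)\ge\operatorname{val}(G)$, and Theorem 1 follows. □

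## 3 Proof of Theorem 2

We introduce a time variable and make the members of a strict family oscillate, each much faster than the one before. A curve can keep two of them equal only by oscillating as well. Oscillations at separated scales are asymptotically orthogonal in $L^2$, so a curve of bounded speed can seldom keep many of them equal. The idea of paying for each scale by Pythagoras' theorem is familiar from [7].

Fix a strict family $(a_1,\dots,a_J)$ with maximum $a$. Choose $\varepsilon_0>0$ such that $\nabla a_i(x)\in K(x)$ on the compact set
$$A_i:=\{x\in A:a_i(x)\ge a(x)-\varepsilon_0\}.$$
By (1), $B(0;1/M)\subset K(x)\subset B(0;1/m)$ for $x\in A$. Put
$$\theta=1+\frac{9\kappa}{\sqrt N},\qquad c_1=\kappa\sqrt{5/N},\qquad c_{r+1}=c_r+\frac{c_r^3}{8\kappa^2}.$$
Then
$$c_{N+1}>\kappa.\tag{3}$$
Indeed, otherwise $y_r:=c_r/\kappa\le1$ for all $r\le N+1$, and
$$y_{r+1}^{-2}\le y_r^{-2}-(4+y_r^2)^{-1}\le y_r^{-2}-1/5.$$
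This would give $y_{N+1}^{-2}\le0$.

Since $4\sqrt5<9$, we can fix an arbitrarily small $\eta\in(0,\varepsilon_0/2)$ with $4c_1+3\eta\le\theta-1$ and $a+3\eta<\ell$ on $C$. Let $O$ be an open ball containing $A$, and let $T>3\eta+\max_i\sup_O|a_i|$. Let $Q$ be a product of a compact interval and a closed ball, with $[-T,T]\times\bar O$ in its interior.

A *path* is an $M$-Lipschitz curve $x(\cdot)$, defined on a compact interval $I$, whose graph lies in $Q$. Call an upper semicontinuous function $\gamma:Q\to[0,+\infty)$ *light* if every path satisfies
$$E_\gamma(x):=\int_I\gamma(t,x(t))\Big(2-\frac{\|\dot x(t)\|^2}{M^2}\Big)dt<2c_1|I|+\eta .$$

Any sequence of paths $x_l$ has a subsequence that converges to a path $x$ in the following sense. The intervals $I_l$ converge to $I$ and, after extension by constants, $x_l\to x$ uniformly and $\dot x_l\to\dot x$ weakly in $L^2$. For continuous $\gamma$, expanding the square gives
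$$E_\gamma(x_l)=E_\gamma(x)-\frac1{M^2}\int_I\gamma(t,x(t))\,\|\dot x_l-\dot x\|^2dt+o(1).\tag{4}$$

It follows that every light $\gamma$ lies below a smooth light function. To see this, take smooth $\gamma_l\downarrow\gamma$, and suppose that each $\gamma_l$ fails to be light on a path $x_l$. By (4) and monotonicity, a limit path satisfies $E_{\gamma_k}(x)\ge2c_1|I|+\eta$ for every $k$. Letting $k\to\infty$ contradicts the lightness of $\gamma$.

**Lemma 5.** *There are smooth functions $\tilde a_1,\dots,\tilde a_J$ and a smooth light function $\gamma$ on $Q$ such that:*

1. *$|\tilde a_i-a_i|<\eta$ and $|\partial_t\tilde a_i|<\gamma+\eta$ on $Q$, and $\nabla_x\tilde a_i(t,x)\in K(x)$ for $x\in A_i$.*
2. *If $r$ of the functions $\tilde a_i$ take the same value at $(t,x)$, and $x\in A_i$ for each of them, then $\gamma(t,x)\ge c_r$.*

*Proof.* Start with $\tilde a_1=a_1$ and $\gamma=c_1$. Suppose that $\tilde a_1,\dots,\tilde a_k$ and $\gamma\ge c_1$ have been found. Take smoothed sawtooth functions $s_l(t)$ such that $s_l\to0$ uniformly, $|s_l'|\le1$, and $|s_l'|=1$ outside a set whose measure tends to $0$. Our candidate is
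$$\tilde a_{k+1}(t,x)=a_{k+1}(x)+\gamma(t,x)s_l(t).$$
It has property 1 for large $l$.

Let $Z_l$ be the compact set of $(t,x)\in Q$ such that, for some $j\le k$, we have $x\in A_j\cap A_{k+1}$ and $\tilde a_{k+1}(t,x)=\tilde a_j(t,x)$. Put
$$\gamma_l:=\gamma+\frac{\gamma^3}{8\kappa^2}\,\mathbf 1_{Z_l}.$$
By the recursion for $c_r$, the $k+1$ functions have property 2 with $\gamma_l$ in place of $\gamma$. Both properties persist when $\gamma_l$ is increased. It thus suffices to show that $\gamma_l$ is light for all large $l$, since it then lies below a smooth light function.

Suppose not. Along a subsequence there are paths $x_l\to x$ with $E_{\gamma_l}(x_l)\ge2c_1|I_l|+\eta$. For $j\le k$, put $f_j=a_{k+1}-\tilde a_j$ and
$$S_{j,l}=\{t\in I\cap I_l:\ x_l(t)\in A_j\cap A_{k+1},\ \ f_j(t,x_l(t))+\gamma(t,x_l(t))s_l(t)=0\},$$
$$S_j=\{t\in I:\ x(t)\in A_j\cap A_{k+1},\ \ f_j(t,x(t))=0\}.$$
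A time outside $S_j$ belongs to only finitely many $S_{j,l}$. So the measure of $S_{j,l}\setminus S_j$ tends to $0$.

A Lipschitz function has derivative zero almost everywhere on its zero set. We may therefore differentiate both defining identities almost everywhere on $S_{j,l}\cap S_j$. Subtracting, we find
$$\langle\nabla_xf_j(t,x(t)),\dot x_l-\dot x\rangle=-\gamma(t,x(t))\,s_l'(t)+o(1),$$
with an error uniform in $t$. On $S_j$ we have $\|\nabla_xf_j(t,x(t))\|\le2/m$. Hence, outside a set of times of measure $o(1)$,
$$(t,x_l(t))\in Z_l\ \Longrightarrow\ \frac{\gamma(t,x(t))^2}{4\kappa^2}\le\frac{\|\dot x_l-\dot x\|^2}{M^2}+o(1).$$
Since $2-\|\dot x_l\|^2/M^2\le2$, this gives
$$E_{\gamma_l}(x_l)-E_\gamma(x_l)\le\frac1{M^2}\int_I\gamma(t,x(t))\|\dot x_l-\dot x\|^2dt+o(1).$$
Adding (4), we obtain $\limsup E_{\gamma_l}(x_l)\le E_\gamma(x)<2c_1|I|+\eta$, a contradiction. □

We next turn lightness into a differential inequality. Let $g_0(t,x)$ be the supremum of $\int(\gamma-2c_1)$ over the paths that end at $(t,x)$. Then $0\le g_0\le\eta$, and $g_0$ is upper semicontinuous by compactness. Along any segment in $Q$ with $\|v\|\le M$,
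$$g_0(t+\tau,x+\tau v)\ge g_0(t,x)+\int_0^\tau\big(\gamma(t+s,x+sv)-2c_1\big)ds.$$
A sufficiently fine mollification $g$ of $g_0$ therefore satisfies, on $[-T,T]\times O$,
$$0\le g\le\eta,\qquad\partial_tg+\langle\nabla_xg,v\rangle\ge\gamma-2c_1-\eta\quad(\|v\|\le M).$$
Put $\Psi_i:=\tilde a_i+2g+\theta t$. By Lemma 5 and the choice of $\eta$,
$$\partial_t\Psi_i+\langle\nabla_x\Psi_i,v\rangle\ge1+\gamma+\langle\nabla_x\tilde a_i,v\rangle\qquad(\|v\|\le M).\tag{5}$$

Finally we eliminate the time variable. Taking $v=0$ in (5) gives $\partial_t\Psi_i\ge1$. Also $\Psi_i(-T,x)<0<\Psi_i(T,x)$. So the equation
$$\Psi_i(-\psi_i(x),x)=0$$
defines a smooth function $\psi_i$ on $O$, with
$$|\theta\psi_i-a_i|\le3\eta,\qquad\nabla\psi_i=\nabla_x\Psi_i/\partial_t\Psi_i .$$
Extend it to $\mathbb R^n$ without changing it near $A$. On $C$ we have $\psi_i<\ell/\theta\le\ell$.

Let $x\in A$ and $t=-\max_i\psi_i(x)$. Then $\Psi_i(t,x)\le0$, with equality exactly for the active indices of $(\psi_i)$. These are thus the indices that maximize $\tilde a_i(t,x)$. For each of them $x\in A_i$, since $2\eta<\varepsilon_0$. Hence $\nabla_x\tilde a_i(t,x)\in K(x)$, and (5) gives $\nabla\psi_i(x)\in K(x)$. The family $(\psi_i)$ is strict.

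If more than $N$ indices are active, then $\gamma(t,x)>\kappa$ by Lemma 5 and (3). For active $i$, the right side of (5) is then positive for *every* $\|v\|\le M$. So all the active gradients lie in the convex set $B(0;1/M)\subset K(x)$.

Lemma 4 now gives $\theta D_N\ge a(x_0)-3\eta$. Let $\eta\to0$, take the supremum over strict families, and apply Lemma 3. This proves Theorem 2. □

## 4 Strategies with finite memory

An *$N$-state strategy* consists of an initial state $q_0\in\{1,\dots,N\}$ and two arbitrary maps
$$\nu:\{1,\dots,N\}\times\mathbb R^n\to\{1,\dots,N\},\qquad\mathbf u:\{1,\dots,N\}\times\mathbb R^n\to U.$$
On reading a measurement $y$ in state $q$, the evader plays $\mathbf u(q,y)$ and passes to the state $\nu(q,y)$.

A *$\delta$-play* from $(q_0,x_0)$ has finitely many steps $0\le k<s$, possibly none, with
$$0<\tau_k\le\delta,\qquad\|y_k-x_k\|<\delta,\qquad d_A(x_k)<\delta,$$
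$$q_{k+1}=\nu(q_k,y_k),\qquad x_{k+1}\in x_k+\tau_k\operatorname{co}F\big(B(x_k;\delta),\mathbf u(q_k,y_k)\big).$$
Here $B(x_k;\delta)$ is the open ball. The play ends with a point $z\in C$ such that $\|z-x_s\|<\delta$, and it costs $\sum_k\tau_k+\ell(z)$. Thus the pursuer chooses the sampling times and the measurement errors, and he may slightly violate the dynamics and the constraints.

Let $R_N$ be the supremum, over all $N$-state strategies and all $\delta>0$, of the infimum of the costs of $\delta$-plays.

**Theorem 3.** *For every $N$, $\ D_N=R_N\le\operatorname{val}(G)$.*

*Proof.* By linear growth and Gronwall's lemma, all trajectories and all $\delta$-plays with $\delta\le1$ that cost less than a given $\lambda$ stay in one ball and have bounded speed. For small $\tau$, sampling such a trajectory with step $\tau$ gives a $\delta$-play. Hence $R_N\le\operatorname{val}(G)$.

*Proof that $D_N\le R_N$.* Take a strict family and put $\lambda=\varphi(x_0)$. Let $A'$ be the part of $A$ within distance $1$ of the ball just mentioned. Let $X_q\subset A'$ be the compact set where $q$ is active. By upper semicontinuity and a finite covering, there is $r>0$ such that each $y$ within $r$ of $X_q$ admits an action $u_q(y)$ with
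$$1+\langle\nabla\varphi_q(x'),v\rangle>0\qquad\forall x',x''\in B(y;r),\ \ \forall v\in F(x'',u_q(y)).$$
Define $u_q$ arbitrarily elsewhere. Choose $\mu>0$ so that $d_{A'}(y)\le\mu$ and $\varphi_q(y)\ge\varphi(y)-\mu$ together imply that $y$ is within $r$ of $X_q$.

Start in a state that is active at $x_0$. Put $\nu(q,y)=q$ if $\varphi_q(y)\ge\varphi(y)-\mu$, and otherwise let $\nu(q,y)$ be active at $y$. Put $\mathbf u(q,y)=u_{\nu(q,y)}(y)$.

Consider a $\delta$-play that costs less than $\lambda$, with $\delta$ small. A change of state increases $\varphi_q(x_k)$, by uniform continuity. Along each step, the elapsed time plus $\varphi_q$ increases. At the end, $\varphi(x_s)<\ell(z)$, since $\ell-\varphi$ has a positive lower bound on $C$. So the cost is at least $\varphi(x_0)=\lambda$, a contradiction.

*Proof that $R_N\le D_N$.* Shrinking $A$ does not decrease $R_N$, so by Lemma 1 we may take $A$ compact. Fix a strategy all of whose $4\delta$-plays cost at least $\lambda\ge0$. Let $V_q(x)$ be the smaller of $\lambda$ and the infimum of the costs of $2\delta$-plays from $(q,x)$.

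A small translation of the points $x_k$ of a play gives another play with the same cost, so $V_q$ is upper semicontinuous. Translation also shows that $V_{q_0}=\lambda$ on $B(x_0;2\delta)$.

As in Krylov's method of shaking the coefficients [9], let $\varphi_q$ be the convolution of $V_q$ with a mollifier supported in $B(0;\delta)$. Then $\varphi_{q_0}(x_0)=\lambda$ and $\varphi_q\le\ell$ on $C$. Let $x\in A$, $\|y-x\|<\delta$, $v\in F(x,\mathbf u(q,y))$ and $0<\tau\le\delta$. The step with data $y,v,\tau$ is permitted from every point of $B(x;\delta)$. Averaging gives
$$\varphi_q(x)\le\tau+\varphi_{\nu(q,y)}(x+\tau v).\tag{6}$$
In particular $\varphi_q(x)\le\varphi_{\nu(q,y)}(x)$, with equality along each cycle of the map $\nu(\cdot,y)$.

Let $Y_q$ be the set of $y\in A$ for which $q$ lies on such a cycle. Differentiating (6) at $\tau=0$ along the cycle, we obtain
$$1+H(x,\nabla\varphi_q(x))\ge0\qquad\text{if }x\in A,\ d_{Y_q}(x)<\delta .$$
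Moreover, each $x\in A$ has an active index $q$ with $x\in Y_q$. To find one, iterate $\nu(\cdot,x)$ from any active index.

Choose a smooth $\omega_q:\mathbb R^n\to[0,1]$ that equals $0$ on $Y_q$ and $1$ where $d_{Y_q}\ge\delta$. The family $(\varphi_q-\eta\omega_q)$ has the same maximum on $A$, and $\omega_q(x)=0$ for each of its active indices at $x\in A$. At such a point $\nabla\omega_q(x)=0$ and $d_{Y_q}(x)<\delta$. So this family belongs to $\Phi_N$, and $D_N\ge\lambda$. □

Corollary 1 follows from Theorems 1–3.

## 5 Sharpness

In this section $H$ is continuous and $H(x,p)<0$ for $p\ne0$. The set $\bar K(x)=\{p:1+H(x,p)\ge0\}$ is then compact and depends continuously on $x$. We write $\operatorname{co}_NS$ for the set of convex combinations of at most $N$ points of $S$. All our examples are minimal time games: $C$ is a single point, at which $\ell=0$.

**Theorem 4.**

*(a) If $\operatorname{co}_N\bar K(\bar x)$ is not convex for some $\bar x$, there are a compact set $A$ and a point $x_0$ such that the minimal time game with target $\{\bar x\}$ has $D_N<\operatorname{val}(G)$.*

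*(b) For all $N\ge1$ and $\kappa\ge3$, there is a minimal time game in $\mathbb R^{2N+1}$, with dynamics independent of $x$ and satisfying (1) with $M/m\le\kappa$, such that $0<\operatorname{val}(G)<+\infty$ and*
$$\operatorname{val}(G)-D_N\ge\frac1{200}\min\Big\{1,\frac{\kappa}{\sqrt N}\Big\}\operatorname{val}(G).$$

Both parts use one construction, with target $\{0\}$. Put $\sigma(x,\xi)=\max_{p\in\bar K(x)}\langle p,\xi\rangle$, and call $\int\sigma(x,\dot x)$ the *length* of an arc. For a family in any $\Phi_N$, the increase of $\varphi$ along a polygonal arc in $A$ is at most the length of the arc.

Let $A_0$ be a compact convex neighborhood of $0$. Suppose that $\bar p$ and $\rho>0$ satisfy
$$\operatorname{dist}\big(\bar p,\operatorname{co}_N\bar K(x)\big)>\rho\qquad\forall x\in A_0.\tag{7}$$
Take a finite $\varepsilon$-dense subset $\{z_j\}$ of $\partial A_0$ and a point $x_0\notin A_0$. Join each $z_j$ to $x_0$ by a simple polygonal arc of length $L_j$. We require that this arc meet $A_0$ only at $z_j$, and the other arcs only at $x_0$. Let $A$ be the union of $A_0$ and the arcs.

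**Lemma 6.**

1. *$D_N\le\max_j\big(\langle\bar p,z_j\rangle-\rho\|z_j\|+L_j\big)+O(\varepsilon)$, with a constant independent of the points and the arcs.*
2. *Let $w$ be a maximum of finitely many linear functions whose gradients lie in $K(x)$ for all $x\in A_0$. If $w(z_j)\le\lambda<w(z_j)+L_j$ for all $j$, then $\operatorname{val}(G)\ge\lambda$.*

*Proof.* For a family in $\Phi_N$, minimize $\varphi(x)-\langle\bar p,x\rangle+\rho\|x\|$ over $A_0$. The minimum is at most $\varphi(0)\le0$. At an interior minimizer, $\bar p$ would lie within $\rho$ of the convex hull of the active gradients, contrary to (7). Hence
$$\varphi(z)\le\langle\bar p,z\rangle-\rho\|z\|\quad\text{for some }z\in\partial A_0.\tag{8}$$
The Lipschitz constant of $\varphi$ on $A_0$ is bounded independently of the family. Move from $z$ to a nearby $z_j$ and use $\varphi(x_0)\le\varphi(z_j)+L_j$. This proves the first assertion.

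For the second, choose a smooth $\chi$ with $0\le\chi'\le1$ and $\chi(s)\le s$, constant near each $w(z_j)$. Take it so close to the identity that $\lambda<\chi(w(z_j))+L_j$ for all $j$. Put $f=\chi\circ w$ on $A_0$. Along the $j$-th arc, let $f$ rise smoothly from $\chi(w(z_j))$ to $\lambda$. We can keep $f$ constant near the vertices and the endpoints, with slope in $[0,\sigma(x,\xi))$ on an edge of unit direction $\xi$.

At each $x\in A$, some smooth function $\pi$ with $\nabla\pi(x)\in K(x)$ touches $f$ from below, locally in $A$. At vertices and endpoints we take a constant. At the other points of $A_0$ we take $\chi$ composed with an active linear function. On an edge, $K(x)$ contains a point $p$ such that $\langle p,\xi\rangle$ is the slope of $f$, and we take an extension of $f$ with gradient $p$ at $x$.

Suppose that $W-f$ had a negative minimum over $A$, at a point $x$. Then $W(x)<\ell(x)$, since $f(0)\le0$. Also $\nabla\pi(x)\in\partial_PW(x)$, since $W=+\infty$ outside $A$. This contradicts Lemma 2. Hence $\lambda\le W(x_0)\le\sup_ND_N\le\operatorname{val}(G)$. □

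*Proof of Theorem 4.* (a) Take $\bar x=0$. Necessarily $n\ge2$. Since $\operatorname{co}_N\bar K(0)$ is compact and not convex, some convex combination $\bar p$ of points $p_i\in K(0)$ lies outside it. On a small ball $A_0=\bar B(0;r)$, we have $p_i\in K(x)$, and (7) holds for some $\rho>0$.

Put $w=\max_i\langle p_i,\cdot\rangle$, so that $w\ge\langle\bar p,\cdot\rangle$. Arcs can be lengthened at will by zigzags, so we may arrange that $w(z_j)+L_j$ has the same value $L$ for all $j$. Lemma 6 gives $\operatorname{val}(G)\ge L$ and $D_N\le L-\rho r+O(\varepsilon)$. Take $\varepsilon$ small.

(b) Let $e_0,\dots,e_{2N}$ be an orthonormal basis. Put $r=2/\kappa$ and, for $i=1,\dots,2N$,
$$p_i=e_i+2re_0,\qquad K_i=\operatorname{co}\big(\bar B(0;r)\cup\{p_i,-p_i\}\big).$$
The evader has $2N$ actions, with
$$F(x,i)=\{v:\langle p,v\rangle\ge-1\ \ \forall p\in K_i\}.\tag{9}$$
By the bipolar theorem, $\bar K=\bigcup_iK_i$. Condition (1) holds with $M=1/r$ and $m=(1+4r^2)^{-1/2}$, so $M/m=(4+\kappa^2/4)^{1/2}\le\kappa$.

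Let $\bar p$ be the mean of the $p_i$. A point of $\operatorname{co}_N\bar K$ has the form $p=\sum_{i\in S}\lambda_ip_i+y$, where $|S|=N$, $\sum|\lambda_i|\le t\le1$ and $\|y\|\le(1-t)r$. With the unit vector $e=N^{-1/2}\sum_{i\ge1,\,i\notin S}e_i$, we have
$$\langle\bar p-p,e_0\rangle\ge(1-t)r,\qquad\langle\bar p-p,e\rangle\ge\frac1{2\sqrt N}-(1-t)r.$$
One of these two numbers is at least $1/(4\sqrt N)$. So (7) holds with $\rho=1/(5\sqrt N)$. Since $\|\bar p\|\le2r+N^{-1/2}$,
$$1>\frac{\rho}{\|\bar p\|}\ge\frac1{25}\min\Big\{1,\frac\kappa{\sqrt N}\Big\}.\tag{10}$$

Here $\sigma$ is a norm, and we let $A_0$ be its unit ball. For $z\in\partial A_0$ we have $\langle\bar p,z\rangle\le1$, and so
$$\langle\bar p,z\rangle-\rho\|z\|\le\Big(1-\frac\rho{\|\bar p\|}\Big)\langle\bar p,z\rangle\le1-\frac\rho{\|\bar p\|}.\tag{11}$$

The unit circle of a normed plane has length at most $8$ [16, Chapter 4]. If $x_0$ is just outside $A_0$, each $z_j$ can therefore be joined to it, outside $A_0$, by a polygonal arc of length less than $5$. As the dimension is at least three, a small perturbation makes these arcs simple and disjoint except at $x_0$. Lengthen them so that $L_j=5$.

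Every dual family now has $\varphi(x_0)\le6$. The second part of Lemma 6, with $w$ close to $\sigma$, then gives $\operatorname{val}(G)=6$. The first part and (11) give $D_N\le6-\rho/\|\bar p\|+O(\varepsilon)$. Taking $\varepsilon$ small and using (10) completes the proof. □

**Corollary 2.** *Consider games whose Hamiltonian is continuous and negative for $p\ne0$.*

1. *The equality $\operatorname{val}(G)=D_1$ holds for all $A$, $C$, $\ell$ and $x_0$ if and only if $H(x,\cdot)$ is concave for every $x$.*
2. *Let $n\ge2$, and restrict attention to dynamics independent of $x$. The Hamiltonians for which $D_{n-1}<\operatorname{val}(G)$ for some data contain an open dense set, in the topology of uniform convergence on the unit sphere.*

*Proof.* The function $-H(x,\cdot)$ is the gauge of $\bar K(x)$, so it is convex exactly when $\bar K(x)$ is. The first assertion thus follows from Theorems 1 and 4(a).

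For the second, $\operatorname{co}_{n-1}\bar K$ depends continuously on $H$, so its nonconvexity is an open condition. To prove density, let $p^*$ be a point of $\bar K$ of largest norm. Choose affinely independent points $p_1,\dots,p_n$ near $(1+\varepsilon)p^*$, in the hyperplane through that point orthogonal to $p^*$. Add $n$ actions by formula (9), with $K_i=\operatorname{co}(\bar B(0;r)\cup\{p_i\})$ and $r$ small.

The new set $\bar K'$ lies between $\bar K$ and $(1+2\varepsilon)\bar K$. The hyperplane supports $\bar K'$ and meets it only at the $p_i$. Their barycenter therefore lies outside $\operatorname{co}_{n-1}\bar K'$, and Theorem 4(a) applies. □

The need for $n$ functions does not come from the state constraint. Take dynamics independent of $x$ for which $\operatorname{co}_{n-1}\bar K$ is not convex, and choose $\bar p\in\operatorname{co}\bar K$ and $\rho$ as in (7). Let $A=\mathbb R^n$, $A_0=\{\sigma\le1\}$ and $x_0\notin A_0$. Multiply the velocities by a smooth bounded factor, at least $1$, that equals $1$ on $A_0$ and is very large outside a thin neighborhood of it.

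Every point of $\partial A_0$ can then be joined to $x_0$ by an arc of length at most $\varepsilon$. By (8) and (11), $D_{n-1}\le1-\rho/\|\bar p\|+\varepsilon$. On the other hand, consider finite families $\chi(\langle p,\cdot\rangle)$ with $p\in K$, where $\chi$ increases up to a level just below $1$ and is constant afterwards. With enough points $p$, all their active gradients vanish outside $A_0$, so they are admissible and show that $\operatorname{val}(G)\ge1$. By Theorem 3, in this unconstrained minimal time game the evader needs exactly $n$ states of memory to approach the value.
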